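\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sign}{\textup{\textsc{Sign}}}
\newcommand{\Open}{\mathsf{open}}
\newcommand{\Loop}{\mathsf{loop}}
\newcommand{\Cone}{\mathsf{cone}}
\newcommand{\proper}{\mathsf{proper}}
\newcommand{\same}{\mathsf{same}}

\title{From Trees to Bipartite Graphs:\\
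A Conditionally Tight Trade-off Between Colors and MPC Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghaffari, Grunau, and Jin [DISC'20] $4$-color a tree in $O(\log\log n)$ rounds
of scalable Massively Parallel Computation by cutting it into pieces of small
diameter and coloring each piece by parity. We ask what remains possible if the
input is only promised to be bipartite. For every $2\le k\le n$, we give a
randomized algorithm that $k$-colors any bipartite graph in
\[
O\Big(\frac{\log n}{k}+\log\log_k n+1\Big)
\]
rounds, with $n^\delta$ local memory and near-linear global memory. Assuming the
one-versus-two cycles conjecture, this is optimal over the whole range of $k$.
The lower bound allows polynomial global memory and does not assume component
stability. In particular, the number of colors attainable in $O(\log\log n)$
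rounds is conditionally $\Theta(\log n/\log\log n)$. Under the same conjecture,
for every constant $\alpha\ge2$, bipartite graphs of arboricity at most $\alpha$
cannot be $\alpha$-colored in $o(\log n)$ rounds.
\end{abstract}

\section{Introduction and Related Work}
We study how fast a bipartite graph can be colored in the Massively Parallel
Computation (MPC) model when more than two colors are allowed. We begin with the
model and the earlier work that leads to this question, and then state our
results.

\subsection{Massively Parallel Computation}
In the MPC model~\cite{KSV,GSZ}, a graph with $n$ vertices and $m$ edges is
spread over machines that work in synchronous rounds. Each machine has a
\emph{local memory} of $O(n^\delta)$ words, for a constant $\delta\in(0,1)$. In a
round it may compute any function of its memory and random bits, and it may send
and receive $O(n^\delta)$ words. The \emph{global memory} is the total over all
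machines. An algorithm is \emph{scalable} if it works for every constant $\delta$.

Superconstant lower bounds for problems in $\mathsf P$ would separate
$\mathsf P$ from $\mathsf{NC}^1$~\cite{RVW}. Hardness results in this model are
therefore based on the following standard assumption~\cite{GKU,NS,CDP}.

\begin{conjecture}[One versus two cycles]\label{conj}
For every constant $\gamma<1$, no MPC algorithm with $O(\nu^\gamma)$ local memory
and $\poly(\nu)$ machines distinguishes, with high probability and in
$o(\log\nu)$ rounds, a cycle of length $\nu$ from two cycles of length $\nu/2$.
\end{conjecture}

\subsection{State-of-the-Art}
Ghaffari, Grunau, and Jin~\cite{GGJ} gave a scalable algorithm that $4$-colors
trees in $O(\log\log n)$ rounds. It splits the vertices at random into two
classes, whose components have logarithmic diameter, and spends two colors on
each class. Grunau et al.~\cite{GLMPU} later obtained three colors
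deterministically in the same time. The second step of~\cite{GGJ} rests on the
absence of odd cycles, while the first rests on the uniqueness of paths. This
raises our question: \emph{how much of the speed is due to the input being a
tree, and how much to its being bipartite?}

To our knowledge, the number of rounds needed to $k$-color a bipartite graph has
not been studied in MPC. Connectivity algorithms~\cite{ASSWZ,BDELM} give a
$2$-coloring in $O(\log n)$ rounds in the worst case. For graphs of arboricity
$\alpha$, Ghaffari and Grunau~\cite{GG} use $O(\alpha\log\log n)$ colors and
$\poly(\log\log n)$ rounds. Mitrovi\'c, Pan, and Sheu~\cite{MPS} improved this,
and also obtained $O(\alpha)$ colors in $o(\sqrt{\log n})$ rounds. The arboricity
of a bipartite graph, however, can be linear in $n$.

In the LOCAL model, Coiteux-Roy et al.~\cite{CR} showed that for constant $k$ the
complexity is $n^{1/(k-1)}$ up to polylogarithmic factors. Their upper bound uses
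network decompositions in the sense of Linial and Saks~\cite{LS}. Their lower
bound uses graphs that are locally bipartite and have large chromatic number.
Neither bound carries over directly. Repeated squaring of the distance matrix
computes such decompositions in time logarithmic in their diameter, but it needs
at least quadratic global memory. The low-hop emulator of Andoni, Stein, and
Zhong~\cite{ASZ} needs only near-linear memory, but building its levels in turn
costs an extra factor of $\log\log n$. (See~\cite{DM,CQ} for recent
$\poly(\log\log n)$-round constructions of related emulators and hopsets, aimed
at shortest paths.) The known method for lifting LOCAL lower bounds is due to
Ghaffari, Kuhn, and Uitto~\cite{GKU} and was revised by Czumaj, Davies, and
Parter~\cite{CDP}. It covers only \emph{component-stable} algorithms, whose
output on one component does not depend on the others. Under
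Conjecture~\ref{conj}, that restriction makes some problems strictly
harder~\cite{CDP}.

\subsection{Our Contribution}
We determine the round complexity for every number of colors, up to a constant
factor and subject to Conjecture~\ref{conj}. For $2\le k\le n$, let
\[
\tau(n,k):=\frac{\log n}{k}+\log\log_k n+1 .
\]

\begin{theorem}\label{thm:upper}
For every constant $\delta\in(0,1)$ and every $2\le k\le n$, a bipartite graph can
be $k$-colored with high probability in $O(\tau(n,k))$ MPC rounds, using
$O(n^\delta)$ local memory and $\tO(n+m)$ global memory.
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Let $\delta\in(0,1)$ be a constant, and let $k=k(n)$
satisfy $2\le k\le n$. No MPC algorithm with $O(n^\delta)$ local memory and
$\poly(n)$ machines $k$-colors every bipartite graph, with probability at least
$2/3$, in $o(\tau(n,k))$ rounds.
\end{theorem}

Under the conjecture, then, the $O(\log\log n)$ rounds that give four colors on
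trees give $\Theta(\log n/\log\log n)$ colors on bipartite graphs. Below this
number of colors, the product of colors and rounds is $\Theta(\log n)$. For
example, $\sqrt{\log n}$ colors take $\Theta(\sqrt{\log n})$ rounds. A constant
number of rounds suffices for $n^{\Omega(1)}$ colors and does not suffice for
$n^{o(1)}$ colors. Theorem~\ref{thm:lower} makes no stability assumption.

The MIS and matching algorithms of~\cite{GGJ} extend from trees to graphs of
bounded arboricity. We show that their $4$-coloring result conditionally does
not, even when the graph is also bipartite.

\begin{theorem}\label{thm:arb}
Assume Conjecture~\ref{conj}. For all constants $\delta\in(0,1)$ and $\alpha\ge2$,
no MPC algorithm with $O(n^\delta)$ local memory and $\poly(n)$ machines
$\alpha$-colors every bipartite graph of arboricity at most $\alpha$, with
probability at least $2/3$, in $o(\log n)$ rounds.
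\end{theorem}

Hence the $O(\alpha)$ colors of~\cite{MPS} are conditionally optimal, up to a
constant factor, among sublogarithmic algorithms for constant $\alpha$, even on
inputs of chromatic number two.

The proof of Theorem~\ref{thm:upper} replaces the random split of~\cite{GGJ} by a
decomposition that works in every graph. We state it separately.

\begin{theorem}\label{thm:nd}
Let $G$ be any graph and let $1\le t\le\lceil\log n\rceil$. With high probability,
in $O((\log n)/t+\log\log n)$ rounds and with the memory of
Theorem~\ref{thm:upper}, one can partition $V(G)$ into $t$ classes such that any
two vertices in the same component of a class are at distance at most
$n^{O(1/t)}\polylog n$ in $G$.
\end{theorem}

\subsection{Preliminaries and Notations}
We write $[n]=\{1,\dots,n\}$, and $\dis_G$ for the distance in $G$. Logarithms are
binary unless a base is shown, $\tO$ hides factors of $\polylog n$, and $n$ is
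sufficiently large. ``With high probability'' means with probability at least
$1-n^{-c}$ for any prescribed constant $c$. Every algorithm takes at least one
round. The arboricity of a graph is the least number of forests that cover its
edges.

We write $F+F'$ for the disjoint union, and $aF$ for $a$ disjoint copies of $F$.
The product $F\times F'$ has vertex set $V(F)\times V(F')$, and $(u,u')$ is
adjacent to $(v,v')$ if $uv\in E(F)$ and $u'v'\in E(F')$. Factors may have loops.
The product distributes over disjoint unions, and it is bipartite if one factor
is.

Sorting and prefix sums on $\poly(n)$ records take $O(1)$ rounds and linear global
memory~\cite{GSZ}. So do the standard operations derived from them (see,
e.g.,~\cite{ASSWZ}): keeping the $b$ smallest records for each key, and joining
two tables on a key, where memory is measured against input plus output size. All
our data are stored as such tables, so no adjacency list has to fit on one
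machine.

\section{Coloring Bipartite Graphs}
This section proves Theorems~\ref{thm:upper} and~\ref{thm:nd}. After an overview,
Section~\ref{sec:def} defines a hierarchy of graphs and
Section~\ref{sec:emulator} proves its metric properties.
Sections~\ref{sec:detail} and~\ref{sec:memory} show how to compute it, and
Section~\ref{sec:color} turns it into a coloring.

\subsection{Overview}
\paragraph{Review of earlier ingredients.}
In the clustering of Miller, Peng, and Xu~\cite{MPX}, each vertex draws a random
head start, and each vertex joins the center that reaches it first. With radius
$O(\beta^{-1}\log n)$, a given vertex is in the same cluster as all its neighbors
with probability at least $e^{-\beta}$. In a bipartite graph, such vertices can be
$2$-colored by the parity of their distance to the center. If
$\beta=n^{-\Theta(1/k)}$, then $k/2$ independent clusterings color every vertex.

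Andoni, Stein, and Zhong~\cite{ASZ} run this clustering in an emulator. This is a
sparse weighted graph that distorts distances by a polylogarithmic factor, and in
which shortest paths have $O(\log\log n)$ edges. It has $L=O(\log\log n)$ levels,
and each level is built from nearest-neighbor lists in the level below.
Sections~\ref{sec:def} and~\ref{sec:emulator} follow their construction and
analysis. We include proofs because we change the parameters, allow disconnected
graphs, and need to preserve parity.

\paragraph{New techniques.}
Computing the lists of one level up to radius $R$ takes $O(\log R)$ rounds, so
handling the levels in turn takes $O(L\log R)$ rounds. We reduce this to
$O(L+\log R)$ by overlapping the levels. The idea of pipelining phases of graph
exponentiation comes from the MIS and matching algorithm of~\cite{GGJ}. It
applies here because the edges of weight below $2^i$ in one level depend only on
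the distances below $2^i$ in the previous level. Each level can therefore run one
doubling step behind its predecessor, on data that will never be revised.

\subsection{Definitions and algorithm structure}\label{sec:def}
Let $G$ have $n_0\le n$ vertices and $m_0$ edges. We keep $n_0$ and $n$ apart
because $G$ will sometimes be a subgraph of the input. Fix an integer
$2\le s\le n$ and put $s_\ell:=s^{(4/3)^\ell}$. Let $L$ be the least integer with
$(s_L/s)^3\ge n$, and let $\Lambda:=17^L$. Since $\log_{4/3}17<10$,
\[
L=O(1+\log\log_s n)\qquad\text{and}\qquad\Lambda=O\big((\log_s n)^{10}\big).
\]
Let $V_0=V(G)$. For $\ell<L$, each vertex of $V_\ell$ enters $V_{\ell+1}$
independently with probability $1/s_\ell$. Let $V_{L+1}=\emptyset$.

We define weighted graphs $G_\ell$ on $V_\ell$ inductively, starting from $G_0=G$
with unit weights. Let $d_\ell$ be the distance in $G_\ell$. A vertex
$v\in V_\ell$ \emph{ranks} the vertices $u$ of its component by the pair
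$(d_\ell(v,u),u)$, in lexicographic order. Put
$b_\ell:=\min\{|V_\ell|,\lceil Cs_\ell\ln n\rceil\}$ for $\ell<L$, where $C$ is a
large constant, and put $b_L:=|V_L|$.
\begin{itemize}
\item The \emph{list} $B_\ell(v)$ consists of the first $b_\ell$ vertices in this
ranking, or of all of them if there are fewer.
\item The \emph{leader} $q_\ell(v)$ is the first vertex of $V_{\ell+1}$ in the
ranking, and $r_\ell(v):=d_\ell(v,q_\ell(v))$. Both are undefined if the component
misses $V_{\ell+1}$.
\item A \emph{link} of level $\ell$ is an edge of $G_\ell$ with its weight, or a
pair $\{u,v\}$ with $u\in B_\ell(v)\setminus\{v\}$ and weight $d_\ell(u,v)$.
\end{itemize}
For each link $\{u,v\}$ of weight $w$ whose ends have distinct leaders,
$G_{\ell+1}$ gets an edge $\{q_\ell(u),q_\ell(v)\}$ of weight
$r_\ell(u)+w+r_\ell(v)$. Among parallel edges we keep the lightest. By induction,
every weight is a positive integer and is the length of a walk in $G$ between the
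two ends.

\begin{property}\label{prop:good}
For every $0\le\ell\le L$:
\begin{enumerate}
\item[(a)] Each list $B_\ell(v)$ is the whole component of $v$ in $G_\ell$, or it
meets $V_{\ell+1}$.
\item[(b)] $|V_\ell|\,b_\ell^3=O(n_0s^3\log^4n)$.
\end{enumerate}
\end{property}

\begin{lemma}\label{lem:good}
Property~\ref{prop:good} holds with high probability.
\end{lemma}
\begin{proof}
Condition on $V_0,\dots,V_\ell$, which fixes the lists of level $\ell$. If a list
is not a whole component, then $\ell<L$ and the list has
$\lceil Cs_\ell\ln n\rceil$ members. It misses $V_{\ell+1}$ with probability at
most $n^{-C}$, and a union bound gives (a).

The size of $V_\ell$ is binomial with mean
$\mu=n_0/\prod_{j<\ell}s_j=n_0(s/s_\ell)^3$. By a Chernoff bound it is
$O(\max\{1,\mu\}\log n)$ with high probability. If $\mu>1$, then $\ell<L$, and (b)
follows from $b_\ell=O(s_\ell\log n)$. Otherwise
$|V_\ell|b_\ell^3\le|V_\ell|^4=O(\log^4n)$.
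\end{proof}

We assume Property~\ref{prop:good} through Section~\ref{sec:memory}. By (a), the
leader of $v$ belongs to $B_\ell(v)$ whenever it exists. Moreover,
\begin{equation}\label{eq:leader}
d_\ell(v,u)<\infty\ \text{ and }\ u\notin B_\ell(v)
\quad\Longrightarrow\quad
q_\ell(v)\text{ exists and }r_\ell(v)\le d_\ell(v,u).
\end{equation}

Let $E_\ell^i$ be the set of edges of $G_\ell$ of weight less than $2^i$. Let
$B_\ell^i(v)$ be the set of members of $B_\ell(v)$ at distance less than $2^i$
from $v$, stored with their distances. Algorithm~\ref{alg} computes these sets up
to a given integer radius $1\le R\le\poly(n)$.

\begin{algorithm}[h]
\caption{Pipelined construction of the hierarchy up to radius $R$}\label{alg}
\begin{algorithmic}
\State Sample $V_1,\dots,V_L$, and let $I\gets\lfloor\log R\rfloor+1$.
\State $B_\ell^0(v)\gets\{v\}$ for all $\ell$ and all $v\in V_\ell$.
\For{$j\gets1,\dots,L+I$}
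  \For{all $0\le\ell\le L$ with $1\le j-\ell\le I$, concurrently}
    \State $i\gets j-\ell$
    \State \textsc{Expand}: compute the lists $B_\ell^i$ from $B_\ell^{i-1}$ and
    $E_\ell^i$.
    \State \textsc{Contract}: if $\ell<L$, compute $E_{\ell+1}^i$ from
    $B_\ell^i$ and $E_\ell^i$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{An emulator that preserves parity}\label{sec:emulator}
We drop the subscript from $B$, $q$ and $r$ when the level $\ell$ is clear.

\begin{lemma}\label{lem:stretch}
Let $u,v\in V_\ell$ and $d:=d_\ell(u,v)<\infty$.
\begin{enumerate}
\item[(a)] If $v\in B(u)$ and the leaders exist, then
$d_{\ell+1}(q(u),q(v))\le r(u)+d+r(v)$.
\item[(b)] If $v\notin B(u)$, then the leaders exist and
$r(u)+d_{\ell+1}(q(u),q(v))+r(v)\le15d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition of $G_{\ell+1}$. For (b), fix a shortest path
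from $u$ to $v$ in $G_\ell$. By~\eqref{eq:leader}, $r(u)\le d$. The function $r$
is the distance to a set, so $r(x)\le2d$ for every $x$ on the path.

Let $z_0=u$. As long as $v\notin B(z_j)$, let $z_{j+1}$ be the first vertex after
$z_j$ on the path that is not in $B(z_j)$, and let $y_j\in B(z_j)$ be its
predecessor. Put $a_j:=d_\ell(z_j,z_{j+1})$. By~\eqref{eq:leader},
$r(z_j)\le a_j$, and hence $r(y_j),r(z_{j+1})\le2a_j$. Using (a) for $z_j,y_j$ and
then the edge $\{y_j,z_{j+1}\}$, we get
\[
d_{\ell+1}(q(z_j),q(z_{j+1}))\le r(z_j)+2r(y_j)+r(z_{j+1})+a_j\le8a_j .
\]
The process stops at some $z_J$ with $v\in B(z_J)$, and (a) gives
$d_{\ell+1}(q(z_J),q(v))\le4d+d_\ell(z_J,v)$. Summing,
$d_{\ell+1}(q(u),q(v))\le12d$. Finally, $r(u)+r(v)\le3d$.
\end{proof}

The emulator $\cE$ has a vertex $(v,\ell)$ for every $\ell$ and every
$v\in V_\ell$. A link $\{u,v\}$ of level $\ell$ and weight $w$ gives a
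\emph{horizontal} edge from $(u,\ell)$ to $(v,\ell)$, of length $17^{L-\ell}w$. A
vertex $v\in V_\ell$ with a leader gives a \emph{vertical} edge from $(v,\ell)$ to
$(q_\ell(v),\ell+1)$, of length $17^{L-\ell-1}r_\ell(v)$. Let $\rho(u,v)$ be the
distance between $(u,0)$ and $(v,0)$ in $\cE$.

\begin{lemma}\label{lem:emulator}
For all $u,v\in V(G)$ we have $\dis_G(u,v)\le\rho(u,v)\le\Lambda\dis_G(u,v)$. If
$\rho(u,v)$ is finite, then it has the parity of the length of some $u$--$v$ walk
in $G$, and it is attained by a path of $\cE$ with at most $4L+1$ edges.
\end{lemma}
\begin{proof}
The length of each edge of $\cE$ is a positive odd integer times the length of a
walk in $G$ between the underlying vertices. This gives the lower bound and the
parity. The edges of level $0$ give the upper bound.

Take a shortest path with as few edges as possible; it is simple. Its vertical
edges cut it into horizontal segments, some of which may be single vertices.
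Consider a segment from $(x,\ell)$ to $(y,\ell)$ with $x\ne y$, and let
$d=d_\ell(x,y)>0$. Its length is at least $17^{L-\ell}d$. If $y\notin B(x)$, then
Lemma~\ref{lem:stretch}(b) gives a detour through level $\ell+1$ of length at most
$15\cdot17^{L-\ell-1}d$, which is shorter. So $y\in B(x)$, and by minimality the
segment is a single edge.

Suppose a segment from $(x,\ell)$ to $(y,\ell)$ is both entered from and left to
level $\ell+1$. Then $x\ne y$, because $(x,\ell)$ has only one neighbor on that
level. Together with its two vertical edges, the segment has length at least
$17^{L-\ell-1}(r(x)+17d+r(y))$. Lemma~\ref{lem:stretch}(a) gives a strictly
shorter connection inside level $\ell+1$, a contradiction. Thus the level first
increases and then decreases along the path. There are at most $2L$ vertical edges
and at most $2L+1$ horizontal edges.
\end{proof}

\subsection{Algorithm in detail}\label{sec:detail}
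\begin{lemma}\label{lem:pipeline}
Algorithm~\ref{alg} can be implemented in $O(L+\log R)$ rounds. Its output yields
a subgraph of $\cE$ that contains every edge of length at most $R$.
\end{lemma}
\begin{proof}
The pair $(\ell,i)$ is handled in iteration $\ell+i$. It needs $B_\ell^{i-1}$,
which is initial or comes from the pair $(\ell,i-1)$. It also needs $E_\ell^i$,
which is the input or comes from the pair $(\ell-1,i)$. Both are ready in time, so
it remains to implement the two steps in $O(1)$ rounds.

\smallskip\noindent\textsc{Expand}.
Each $x\in V_\ell$ selects up to $b_\ell$ of its edges $\{x,y\}\in E_\ell^i$, namely
those with the smallest pairs $(w(x,y),y)$. For every $x\in B_\ell^{i-1}(v)$,
every edge $\{x,y\}$ selected by $x$, and every $u\in B_\ell^{i-1}(y)$, we make
$u$ a candidate for $v$, with value $d_\ell(v,x)+w(x,y)+d_\ell(y,u)$. We add $v$
itself with value $0$, discard values of at least $2^i$, and keep the least value
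for each pair $v,u$. Then $v$ keeps its first $b_\ell$ candidates, ordered by value
and identifier. This takes a constant number of joins and selections.

For correctness, we first note that if $u\in B_\ell(v)$ and $z$ lies on a shortest
$v$--$u$ path, then
\begin{equation}\label{eq:subpath}
z\in B_\ell(v)\qquad\text{and}\qquad u\in B_\ell(z).
\end{equation}
The first claim holds because weights are positive. The second holds because, by
the triangle inequality, a vertex that $z$ ranks before $u$ is also ranked before
$u$ by $v$.

Now let $u\in B_\ell^i(v)$ with $u\ne v$, and fix a shortest $v$--$u$ path. Let $x$
be its last vertex other than $u$ with $d_\ell(v,x)<2^{i-1}$, and let $y$ be the
next vertex. Either $y=u$ or $d_\ell(v,y)\ge2^{i-1}$, so $d_\ell(y,u)<2^{i-1}$.
Repeated use of~\eqref{eq:subpath} gives $x\in B_\ell^{i-1}(v)$,
$u\in B_\ell^{i-1}(y)$ and $y\in B_\ell(x)$. Since $w(x,y)=d_\ell(x,y)<2^i$, the
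edge $\{x,y\}$ is in $E_\ell^i$, and every edge that $x$ prefers to it leads to a
vertex that $x$ ranks before $y$. So $x$ selects this edge, and $u$ becomes a
candidate with its exact distance.

No value is below the true distance. Hence, if $|B_\ell^i(v)|=b_\ell$, the members
of $B_\ell^i(v)$ are the first $b_\ell$ candidates. If $|B_\ell^i(v)|<b_\ell$, then
$B_\ell^i(v)$ contains every vertex at distance less than $2^i$, and there are no
other candidates.

\smallskip\noindent\textsc{Contract}.
An edge of $E_{\ell+1}^i$ comes from a link $\{u,v\}$ of weight $w$ with
$r(u)+w+r(v)<2^i$. Such a link appears in $E_\ell^i$ or in a list $B_\ell^i$. The
list $B_\ell^i(v)$ is a prefix of the ranking of $v$, and it contains $q(v)$
whenever $r(v)<2^i$. So we read off $q(v)$ and $r(v)$ from its first member in
$V_{\ell+1}$, if there is one. Joining the links with these leaders, discarding
weights of at least $2^i$, and removing loops and heavier parallel edges gives
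exactly $E_{\ell+1}^i$.

\smallskip
At the end we know every link of weight less than $2^I$ and every leader at
distance less than $2^I$. Since $2^I>R$ and all scale factors in $\cE$ are at
least $1$, the last claim follows.
\end{proof}

\subsection{Memory requirement}\label{sec:memory}
\begin{lemma}\label{lem:memory}
Algorithm~\ref{alg} uses $\tO(m_0+s^3n_0)$ global memory, and $\cE$ has
$\tO(m_0+s^3n_0)$ edges.
\end{lemma}
\begin{proof}
Level $\ell$ has at most $|E(G_\ell)|+|V_\ell|b_\ell$ links, and each link gives at
most one edge of $G_{\ell+1}$. So every level has at most
$m_0+\sum_\ell|V_\ell|b_\ell$ links. One call to \textsc{Expand} creates
$O(|V_\ell|b_\ell^3)$ records. All stored numbers are at most $\poly(n)$. Now sum
over the $L+1$ levels and use Property~\ref{prop:good}(b).
\end{proof}

\subsection{From clusters to colors}\label{sec:color}
Suppose every vertex $v$ is assigned a center $z(v)$. We call $v$ \emph{interior}
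if all its neighbors also have center $z(v)$.

\begin{lemma}\label{lem:cluster}
Let $c\ge1$ be a constant, let $2\le s\le n$, and let $n^{-c}\le\beta\le\ln n$. In
\[
O\big(1+\log(\beta^{-1}\ln n)+\log\log_s n\big)
\]
rounds and with $\tO(m_0+s^3n_0)$ global memory, one can compute a center $z(v)$
and a bit $p(v)$ for every $v\in V(G)$ such that:
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-c}$, every $v$ is at distance
$O(\beta^{-1}\log^{11}n)$ from $z(v)$, and some walk from $v$ to $z(v)$ has length
congruent to $p(v)$ modulo $2$.
\item[(b)] Each vertex is interior with probability at least $e^{-\beta}-n^{-c}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each vertex $x$ independently draws an integer $\sigma_x\ge0$ with
$\Pr[\sigma_x\ge j]=e^{-\beta j/(2\Lambda)}$. Define $z(v)$ as the vertex $x$ that
minimizes $(\rho(v,x)-\sigma_x,\,x)$, and let $p(v):=\rho(v,z(v))\bmod2$. Put
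$R:=\lceil2(c+2)\Lambda\beta^{-1}\ln n\rceil$. With probability at least
$1-n^{-c}$, Property~\ref{prop:good} holds and all $\sigma_x\le R$. If this event
fails, the algorithm may stop with any output.

On this event, comparing $z(v)$ with $v$ itself shows that $\rho(v,z(v))\le R$. So
Lemma~\ref{lem:emulator} gives (a). To compute the centers, we run $4L+1$
Bellman--Ford steps on the subgraph from Lemma~\ref{lem:pipeline}. The vertex
$(x,0)$ starts with the pair $(-\sigma_x,x)$, edge lengths are added to the first
entry, and each vertex keeps the least pair it has seen. By
Lemma~\ref{lem:emulator}, the subgraph contains a shortest path from $(z(v),0)$ to
$(v,0)$ with at most $4L+1$ edges. So $v$ learns $z(v)$ and
$\rho(v,z(v))-\sigma_{z(v)}$, and one more join gives $p(v)$. The total is
$O(L+\log R)$ rounds, and Lemma~\ref{lem:memory} bounds the memory.

For (b), we analyze the centers as defined above, which differ from the computed
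ones with probability at most $n^{-c}$. Fix the hierarchy, a vertex $v$, a vertex
$x$ in its component, and all $\sigma_y$ with $y\ne x$. The event $z(v)=x$ has the
form $\sigma_x\ge j$ for some integer $j\ge0$. For a neighbor $u$ of $v$ we have
$|\rho(u,y)-\rho(v,y)|\le\Lambda$ for all $y$ in the component. Therefore
$\sigma_x\ge j+2\Lambda$ implies $z(u)=x$ for all neighbors $u$ at once. Given
$\sigma_x\ge j$, this has probability $e^{-\beta}$. Summing over $x$ proves (b).
\end{proof}

Suppose we run Lemma~\ref{lem:cluster} independently $t$ times in parallel, and
every vertex is interior in some run. Let the \emph{class} of a vertex be the first
such run. Adjacent vertices of class $j$ have the same center in run $j$. If $G$ is
bipartite and (a) holds, their bits in run $j$ differ, since otherwise $G$ would
have a closed walk of odd length. So the class and the bit together form a proper
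coloring with $2t$ colors.

\begin{proof}[Proof of Theorem~\ref{thm:nd}]
Take $s=2$ and $\beta=\frac12n^{-(c-1)/t}$, for a large constant $c$. In one run, a
vertex fails to be interior with probability at most $\beta+n^{-c}\le2\beta$. It
fails in all $t$ runs with probability at most $n^{1-c}$. All vertices in a
component of a class share a center, so Lemma~\ref{lem:cluster} gives the stated
distance, round and memory bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k\le\log^{20}n$, use the previous proof with
$t=\min\{\lfloor k/2\rfloor,\lceil\log n\rceil\}$. This gives $2t\le k$ colors in
$O((\log n)/k+\log\log n)$ rounds, which is $O(\tau(n,k))$ in this range.

Otherwise let $s:=\lfloor k^{1/5}\rfloor=\Omega(\log^4n)$. Call a vertex \emph{low}
if its degree is at most $s^4$. We reserve $\Theta(\log n)$ disjoint palettes of
$2s^4$ colors each. Every low vertex picks a random color from each palette, and
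keeps its first pick that no low neighbor has also picked. Each pick is free of
conflicts with probability at least $1/2$. So all low vertices are colored in
$O(1)$ rounds with high probability.

There are $n_0\le2m/s^4$ other vertices. We split them uniformly at random into $s$
groups, and let $G'$ be the graph on these vertices formed by the edges inside
groups. It has at most $m/s$ edges in expectation. Taking the best of
$\Theta(\log n)$ parallel attempts, it has $m_0\le2m/s$ edges with high
probability. We run Lemma~\ref{lem:cluster} on $G'$ with this $s$ and with
$\beta=\frac12\ln s$, independently $t=s$ times. A vertex is interior in none of
the runs with probability at most
\[
\big(1-\tfrac12s^{-1/2}\big)^s\le e^{-\sqrt s/2}=n^{-\omega(1)} .
\]
The runs take $O(1+\log\log_s n)=O(\tau(n,k))$ rounds and
$s\cdot\tO(m_0+s^3n_0)=\tO(m)$ global memory. We color each vertex of $G'$ by its
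group, class and bit. In total we use $O(s^4\log n)+2s^2\le s^5\le k$ colors.
\end{proof}

\section{Lower bounds without component stability}
We now prove Theorems~\ref{thm:lower} and~\ref{thm:arb}. We describe the idea first
and then give the reductions.

\paragraph{High-Level Overview.}
We show that one call to a $k$-coloring algorithm, repeated in parallel, can follow
a chain of $D$ pointers. Under Conjecture~\ref{conj}, that requires
$\Omega(\log D)$ rounds. We achieve $D=n^{\Omega(1/k)}$ with one construction and
$D=\Omega(\log_k n)$ with another.

The first construction starts from a generalized Mycielski graph, which is locally
bipartite but not $k$-colorable. Local similarity alone does not fool an MPC
algorithm, since it can gather global statistics and behave differently when such a
graph is present. Instead, we transform $2^{k-1}$ copies of this graph into a
bipartite graph in $k-1$ steps. Each step cuts pairs of tubes of length $D$ and
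reconnects them crosswise. The algorithm always fails at one end of this sequence
and usually succeeds at the other, so it notices some step. We then let the pointer
chain decide whether the tubes of that step are crossed.

The second construction uses the bipartite double cover of an expander. Every proper
$k$-coloring of it is correlated with the bipartition, and so reveals something
about the parity of the distance between two distant vertices. We let the pointer
chain decide this parity.

\subsection{Details and Analysis}
Fix $\delta$, and choose a constant $0<\eta\le\delta/2$ with
$\gamma:=\delta(1+\eta)<1$. For a cycle instance on $\nu$ vertices, put $N:=2\nu$
and $n:=\lceil N^{1+\eta}\rceil$. Then $n^\delta=O(\nu^\gamma)$, and a graph on
$N^\eta$ vertices fits on one machine. All algorithms in this section have
$O(n^\delta)$ local memory and polynomially many machines. Let $\cA$ be the assumed
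coloring algorithm for $n$-vertex graphs, with $k=k(n)$ colors and $T$ rounds.

\subsubsection{Following signed pointers}
Let $\Omega:=[N]\times\{0,1\}$. For $\omega\in\Omega$, let $\bar\omega$ be $\omega$
with its bit flipped, and let $o:=(1,0)$. A permutation $\pi$ of $\Omega$ is
\emph{signed} if $\pi(\bar\omega)=\overline{\pi(\omega)}$ for all $\omega$.

\begin{definition}
An instance of $\Sign_D$ consists of signed permutations $\pi_1,\dots,\pi_D$. Write
$\Pi_i:=\pi_i\circ\dots\circ\pi_1$, with $\Pi_0$ the identity. It is promised that
$\Pi_D(o)\in\{o,\bar o\}$. The answer is $0$ if $\Pi_D(o)=o$, and $1$ otherwise.
\end{definition}

The next lemma is a variant of the usual argument that following short paths
quickly would speed up connectivity; compare~\cite{GKU}.

\begin{lemma}\label{lem:sign}
Let $5\le D\le N$. If $\Sign_D$ can be solved with high probability in $O(T)$
rounds, then one cycle can be distinguished from two with high probability in
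$O(T\log\nu/\log D)$ rounds.
\end{lemma}
\begin{proof}
Let $d:=\lfloor(D-1)/2\rfloor\ge2$. We first compute the composition
$f=f_d\circ\dots\circ f_1$ of $d$ given permutations of $[N]$. Let them act on the
first coordinate of $\Omega$, and let $g_b$ exchange $(b,0)$ and $(b,1)$. Applying
\[
f_1,\dots,f_d,\ g_b,\ f_d^{-1},\dots,f_1^{-1}
\]
in this order sends $(a,0)$ to $(a,1)$ if $f(a)=b$, and to $(a,0)$ otherwise. After
exchanging the names $a$ and $1$, and adding an identity if necessary, this is an
instance of $\Sign_D$. Solving it for all $a,b$ in parallel gives $f$ in $O(T)$
rounds.

The cycle instance has $N$ directed edges. Let $\phi$ send $(u,v)$ to $(v,w)$, where
$w$ is the other neighbor of $v$. Then $\phi^{\nu/2}$ is the identity exactly when
there are two cycles. We compute this power with a $d$-ary tree of compositions,
which has depth $O(\log\nu/\log D)$.
\end{proof}

\subsubsection{Using the algorithm as a statistical test}
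For a graph $X$ with at most $n$ vertices, consider the following experiment. Add
isolated vertices until there are exactly $n$, and assign identifiers by a uniformly
random bijection to $[n]$. Sort the edges, distribute them to the machines by a
fixed rule, and run $\cA$ for $T$ rounds. The graph $X$ need not be a valid input, so
we abort the run if a machine would exceed its limits. This can be checked in $O(1)$
rounds per simulated round, by counting messages before delivering them.

Let $\proper(X)$ be the probability that the run outputs a proper $k$-coloring. For
marked vertices $x,y$, let $\same(X,x,y)$ be the probability that it outputs a
proper $k$-coloring in which $x$ and $y$ have the same color. Because identifiers are
random, these \emph{statistics} depend only on the isomorphism type of the graph or
marked graph. This holds for every algorithm $\cA$.

A \emph{test} is an $O(1)$-round procedure that turns an instance of $\Sign_D$ into a
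graph, or a marked graph, with at most $n$ vertices, whose isomorphism type depends
only on the answer. Its \emph{gap} is the absolute difference between the statistics
for the two answers. We use $\proper$ for unmarked graphs and $\same$ for marked ones.

\begin{lemma}\label{lem:test}
Given $\poly(n)$ tests, at least one of which has gap at least $1/(4n)$, one can solve
$\Sign_D$ with high probability in $O(T)$ rounds.
\end{lemma}
\begin{proof}
Apply every test to the given instance, and also to the instance in which all $\pi_i$
are the identity. Estimate all the statistics within $1/(20n)$, using $\poly(n)$
parallel experiments and Hoeffding's inequality. The random bijections are generated
by sorting random keys of $O(\log n)$ bits, which collide with probability at most
$n^{-2}$. If the answer is $0$, the two estimates of every test differ by at most
$2/(20n)$. If the answer is $1$, the two estimates of some test differ by at least
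$3/(20n)$.
\end{proof}

\subsubsection{Few colors: cutting and reconnecting tubes}
Let $F$ be a loopless graph. The \emph{tube} over $F$ has vertex set
$V(F)\times\{0,\dots,D\}$, and $(u,i-1)$ is adjacent to $(v,i)$ whenever
$uv\in E(F)$ and $i\in[D]$. Each of the two end layers, $0$ and $D$, is given one of
three types:
\begin{itemize}
\item $\Open$: nothing is added;
\item $\Loop$: a copy of $F$ is added inside the layer;
\item $\Cone$: a new vertex is joined to the whole layer.
\end{itemize}
We write $F[x,y]$ for the tube with end types $x$ and $y$. Reversing the layers shows
that $F[x,y]\cong F[y,x]$. The graphs $F[\Open,\Open]$ and $F[\Cone,\Cone]$ are
bipartite, since all their edges join consecutive layers if we place the new vertices
in layers $-1$ and $D+1$. Let $Q$ be the path on $\{0,\dots,D\}$ with a loop at each
end. Then
\begin{equation}\label{eq:looploop}
F[\Loop,\Loop]=F\times Q .
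\end{equation}
The graph $F[\Loop,\Cone]$ is the generalized Mycielskian of $F$. We use the following
theorem of Stiebitz~\cite{Stiebitz}; for published proofs see~\cite{GJS,MS}.

\begin{fact}\label{fact:stiebitz}
Let $D\ge1$, $H_0:=K_2$, and $H_j:=H_{j-1}[\Loop,\Cone]$. Then $H_j$ has chromatic
number $j+2$.
\end{fact}

\begin{lemma}\label{lem:hybrid}
Let $h:=k-1$ and $D\ge1$, and suppose $(2D+4)^k\le N^\eta$. There are graphs
$Y_0,\dots,Y_h$ such that:
\begin{enumerate}
\item[(a)] $Y_0$ is bipartite, and $Y_h$ has chromatic number $k+1$.
\item[(b)] Each $Y_j$ has at most $N(2D+4)^k$ vertices, and maximum degree at most
$(2D+4)^k$.
\item[(c)] For each $j\in[h]$ there is a test whose output is isomorphic to $Y_{j-1}$
if the answer is $0$, and to $Y_j$ if the answer is $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q^a$ be the product of $a$ copies of $Q$, where $Q^0$ is one vertex with a loop.
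Put $X_j:=H_j\times Q^{h-j}$ for $0\le j\le h$. For $j\in[h]$, define the bipartite
graphs
\[
C_j:=H_{j-1}[\Cone,\Cone]\times Q^{h-j},\qquad
J_j:=(2N-2)\big(H_{j-1}[\Open,\Open]\times Q^{h-j}\big).
\]
Finally, let
\[
Y_j:=2^jX_j+\sum_{i=j+1}^h2^{i-1}C_i+\sum_{i=1}^h2^{i-1}J_i .
\]

\emph{(a)} The graph $X_0=K_2\times Q^h$ is bipartite. The graph $X_h=H_h$ has
chromatic number $k+1$ by Fact~\ref{fact:stiebitz}. All other summands of $Y_0$ and
$Y_h$ are bipartite.

\emph{(b)} If $F$ has at least two vertices, then $F[x,y]$ has at most $(D+2)|V(F)|$
vertices. So each $X_i$, each $C_i$, and each of the $2N-2$ parts of $J_i$ has at most
$2(D+2)^h$ vertices. The graph $Y_j$ is a disjoint union of
$2^h+(2^h-1)(2N-2)\le2^{h+1}N$ such pieces. Thus it has at most
$4N(2D+4)^h\le N(2D+4)^k$ vertices, and its degrees are at most $2(D+2)^h$.

\emph{(c)} Let $F:=H_{j-1}$. From the instance, build a graph $Z$ on
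$V(F)\times\Omega\times\{0,\dots,D\}$ by joining
\[
(u,\omega,i-1)\quad\text{to}\quad(v,\pi_i(\omega),i)
\]
for all adjacent $u,v\in V(F)$, all $\omega\in\Omega$, and all $i\in[D]$. For both
$i=0$ and $i=D$, give the set $V(F)\times\{o\}\times\{i\}$ the type $\Loop$, and give
the set $V(F)\times\{\bar o\}\times\{i\}$ the type $\Cone$.

Each $\omega\in\Omega$ determines one tube over $F$, whose $i$-th layer is
$V(F)\times\{\Pi_i(\omega)\}\times\{i\}$, and $Z$ is the disjoint union of these $2N$
tubes. By the promise, $\Pi_D$ either fixes both $o$ and $\bar o$ or exchanges them.
The other $2N-2$ tubes are therefore open at both ends. The two tubes that start at
$o$ and $\bar o$ form
\[
F[\Loop,\Loop]+F[\Cone,\Cone]\ \text{ if the answer is }0,\qquad
2F[\Loop,\Cone]\ \text{ if the answer is }1.
\]
Multiplying by $Q^{h-j}$ and using~\eqref{eq:looploop},
\[
Z\times Q^{h-j}\cong
\begin{cases}
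X_{j-1}+C_j+J_j&\text{if the answer is }0,\\
2X_j+J_j&\text{if the answer is }1.
\end{cases}
\]
The test outputs
\[
2^{j-1}\big(Z\times Q^{h-j}\big)+\sum_{i>j}2^{i-1}C_i+\sum_{i\ne j}2^{i-1}J_i ,
\]
which is isomorphic to $Y_{j-1}$ in the first case and to $Y_j$ in the second. It has
at most $N^{1+\eta}\le n$ vertices by (b). Each of its edges is either fixed or
determined by a single value $\pi_i(\omega)$, so it can be built in $O(1)$ rounds.
\end{proof}

\begin{lemma}\label{lem:few}
Suppose $\cA$ colors every bipartite graph with probability at least $2/3$. If $D\ge1$
and $(2D+4)^k\le N^\eta$, then $\Sign_D$ can be solved with high probability in $O(T)$
rounds.
\end{lemma}
\begin{proof}
We have $\proper(Y_0)\ge2/3$ and $\proper(Y_h)=0$. So one of the $h$ tests of
Lemma~\ref{lem:hybrid} has gap at least $2/(3h)\ge1/(4n)$, and Lemma~\ref{lem:test}
applies.
\end{proof}

\subsubsection{Many colors: the double cover of an expander}
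For every perfect square $p$, the Margulis--Gabber--Galil graph is an explicit
$8$-regular multigraph on $p$ vertices whose nontrivial eigenvalues have absolute value
at most $5\sqrt2$~\cite[Theorem~8.2]{HLW}. Let $a$ be the least integer with
$(5\sqrt2/8)^a\le1/(2k)$, and let $W:=8^a$. Then $2k\le W\le k^{O(1)}$. Let $H$ be the
$W$-regular multigraph whose edges are the walks of length $a$ in this graph. By the
expander mixing lemma~\cite[Lemma~2.5]{HLW}, if no edge of $H$ has one end in $U$ and
the other in $U'$, where the two sets may overlap, then
\begin{equation}\label{eq:mixing}
\frac{|U|}{p}\cdot\frac{|U'|}{p}\le\frac1{4k^2}.
\end{equation}

\begin{lemma}\label{lem:many}
Suppose $\cA$ colors every bipartite graph with probability at least $2/3$. If $D\ge2$
and $2W^{2D}\le N^\eta$, then $\Sign_D$ can be solved with high probability in $O(T)$
rounds.
\end{lemma}
\begin{proof}
Take $p=W^{2D}$. Let $Y$ be the simple graph on $V(H)\times\Omega$ in which
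$(x,\omega)$ is adjacent to $(y,\bar\omega)$ whenever $xy\in E(H)$. It is bipartite and
has $2Np\le n$ vertices. For $u,v\in V(H)$, let
\[
g(u,v):=\same\big(Y,(u,o),(v,o)\big)-\same\big(Y,(u,o),(v,\bar o)\big).
\]

Fix any proper $k$-coloring of $Y$. Let $\mu_c$ and $\mu'_c$ be the fractions of
$V(H)\times\{o\}$ and of $V(H)\times\{\bar o\}$ that have color $c$. By the
Cauchy--Schwarz inequality, $\sum_c\mu_c^2\ge1/k$. By~\eqref{eq:mixing},
$\sum_c\mu_c\mu'_c\le1/(4k)$. Hence the average of $g(u,v)$ over all ordered pairs is at
least $\frac23\cdot\frac3{4k}=\frac1{2k}$. The pairs at distance less than $D$ in $H$
make up a fraction of at most $W^D/p\le1/(4k)$, and $g\le1$. So some pair with
$\dis_H(u,v)\ge D$ has $g(u,v)\ge1/(4k)$.

For every pair with $\dis_H(u,v)\ge D$, we give a test with gap $|g(u,v)|$. Let
$\lambda(x):=\min\{D,\dis_H(u,x)\}$. The test graph has vertex set $V(H)\times\Omega$.
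For every edge $xy$ of $H$ and every $\omega\in\Omega$, it joins
\[
(x,\omega)\ \text{ to }\
\begin{cases}
(y,\bar\omega)&\text{if }\lambda(y)=\lambda(x),\\[2pt]
\big(y,\overline{\pi_{\lambda(y)}(\omega)}\big)&\text{if }\lambda(y)=\lambda(x)+1.
\end{cases}
\]
The marked vertices are $(u,o)$ and $(v,o)$. This graph can be built in $O(1)$ rounds.
Because the permutations are signed, the map
$(x,\omega)\mapsto(x,\Pi_{\lambda(x)}^{-1}(\omega))$ is an isomorphism onto $Y$. It fixes
$(u,o)$. It sends $(v,o)$ to $(v,o)$ if the answer is $0$, and to $(v,\bar o)$ if the
answer is $1$. So the gap is $|g(u,v)|$, and Lemma~\ref{lem:test} applies since $k\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $T=o(\tau)$, where $\tau=\tau(n,k)$. Since $T\ge1$, we have $\tau\to\infty$. Let
\[
D:=\max\Big\{\Big\lfloor\tfrac12N^{\eta/k}\Big\rfloor-2,\
\Big\lfloor\frac{\eta\log N-1}{2\log W}\Big\rfloor\Big\}.
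\]
One of $(\log n)/k$ and $\log\log_k n$ is at least $(\tau-1)/2$. So for large $\nu$ we
have $5\le D\le N$ and $\log D=\Omega(\tau)$. By Lemma~\ref{lem:few} or
Lemma~\ref{lem:many}, $\Sign_D$ can be solved in $O(T)$ rounds. By
Lemma~\ref{lem:sign}, one cycle can then be distinguished from two in
$O(T\log\nu/\tau)=o(\log\nu)$ rounds, with $O(\nu^\gamma)$ local memory. This
contradicts Conjecture~\ref{conj}.
\end{proof}

\subsubsection{Reducing the arboricity}
Now let $k=\alpha$ be a constant. We make the graphs $Y_j$ sparse by a construction in
the style of Zykov~\cite{Zykov}. Given a graph $X$, we build a graph $S(X)$ in $k+1$
steps, starting with no vertices. Every vertex of $S(X)$ lies \emph{over} a vertex of
$X$. In step $r$, we consider every $v\in V(X)$ and every set $U$ of at most $k$
vertices that were created in earlier steps and lie over neighbors of $v$. The empty set
is allowed. We create a vertex $(v,r,U)$ over $v$ and join it to all of $U$. No
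identifiers are used, so isomorphic graphs give isomorphic results.

\begin{lemma}\label{lem:sparse}
Let $X$ have maximum degree at most $\Delta\ge1$, and let $\kappa:=k^{k+1}$.
\begin{enumerate}
\item[(a)] $S(X)$ has arboricity at most $k$, and it is bipartite if $X$ is.
\item[(b)] If $X$ has chromatic number $k+1$, then $S(X)$ is not $k$-colorable.
\item[(c)] At most $(2\Delta)^\kappa/\Delta$ vertices lie over each vertex of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(a)} Orient each edge towards its older end. This orientation is acyclic and has
outdegree at most $k$. Numbering the outgoing edges of each vertex therefore splits the
edges into $k$ forests. Adjacent vertices of $S(X)$ lie over adjacent vertices of $X$, so
a bipartition of $X$ gives one of $S(X)$.

\emph{(b)} Let $\varphi\colon V(X)\to[k+1]$ be a proper coloring, and suppose that $\psi$
is a proper $k$-coloring of $S(X)$. In increasing order of $\varphi(v)$, we choose a
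representative $v^*$ over $v$ that was created in step $\varphi(v)$. The neighbors of $v$
that have been processed have smaller values of $\varphi$, so their representatives were
created earlier. These representatives show at most $k$ colors under $\psi$. Let $U$
contain one of them for each color shown, and put $v^*:=(v,\varphi(v),U)$. Then
$\psi(v^*)$ differs from all these colors. Hence $v\mapsto\psi(v^*)$ is a proper
$k$-coloring of $X$, a contradiction.

\emph{(c)} Let $a_r$ be the largest number of vertices over one vertex after $r$ steps,
and let $A_r:=1+\Delta a_r$. Then $A_0=1$ and $a_r\le a_{r-1}+A_{r-1}^k$, so
$A_r\le2\Delta A_{r-1}^k$. Thus
$A_{k+1}\le(2\Delta)^{1+k+\dots+k^k}\le(2\Delta)^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
Suppose $\cA$ colors every bipartite graph of arboricity at most $k$ with probability at
least $2/3$, and $T=o(\log n)$. Let $D:=\lfloor\frac12N^{\eta/(3k\kappa)}\rfloor-2$, so
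that $\log D=\Omega(\log\nu)$. Take the graphs $Y_j$ of Lemma~\ref{lem:hybrid}, and let
$\Delta:=(2D+4)^k$. Then $(2\Delta)^\kappa\le N^\eta$. By Lemmas~\ref{lem:hybrid}(b)
and~\ref{lem:sparse}(c), each $S(Y_j)$ has at most $N(2\Delta)^\kappa\le n$ vertices.
The vertices over any one neighborhood fit on a machine, so each of the $k+1$ steps of
the construction takes $O(1)$ rounds.

Applying $S$ to the output of the $j$-th test therefore gives a test that produces
$S(Y_{j-1})$ or $S(Y_j)$, according to the answer. By Lemma~\ref{lem:sparse},
$\proper(S(Y_0))\ge2/3$ and $\proper(S(Y_h))=0$. So one of these tests has gap at least
$2/(3h)$. By Lemmas~\ref{lem:test} and~\ref{lem:sign}, one cycle can be distinguished
from two in $O(T)=o(\log\nu)$ rounds, contradicting Conjecture~\ref{conj}.
\end{proof}

\paragraph{Remark about the decision problem.}
The proof of Lemma~\ref{lem:few} uses only whether a run succeeds. It works equally well
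with the acceptance probability of a decision algorithm, for which some test has gap at
least $1/(3h)$. Under Conjecture~\ref{conj}, it is therefore impossible even to
distinguish bipartite graphs from graphs that are not $k$-colorable, with error at most
$1/3$, in $o((\log n)/k)$ rounds.

\end{document}
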